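\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ao}{$\mathsf{and/or}$}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\G}{\mathtt{(G)}}
\newcommand{\E}{\mathtt{(E)}}
\newcommand{\PG}{\mathbb{P}^{\G}}
\newcommand{\PE}{\mathbb{P}^{\E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cat}{\mathtt{Cat}}
\newcommand{\cf}{\langle f\rangle}

\begin{document}

\title{Generalised and Quotient Models for Random And/Or Trees:\\
a Short Proof of the Genitrini--Mailler Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
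How likely is a uniform \ao{} tree with $n$ leaves, built on $k_n$ variables,
to compute a fixed Boolean function? For $k_n\to\infty$, Genitrini and Mailler
gave an asymptotic equivalent in terms of the complexity of the function. They
also treated trees counted up to renaming and negation of the variables, and
found a threshold at $k_n=n/\ln n$.

We give a short, elementary and self-contained proof of both results. The first
follows from a truncation of the tree and the monotonicity of the connectives,
without singularity analysis and without classifying the trees that compute the
function. The second is deduced from the first by Burnside's lemma, which also
explains the threshold.
\end{abstract}

\section{Introduction}

Is a large random Boolean expression satisfiable? More generally, which function
does it compute? In the Catalan tree model, the expression is a uniform \ao{}
tree with $n$ leaves on $k$ variables. For fixed $k$, Lefmann and
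Savick\'y~\cite{LS97} showed that the law of the computed function converges as
$n$ grows; see also Chauvin et al.~\cite{CFGG04}. Kozik~\cite{Kozik08} then
proved that the limiting probability of a fixed function $f$ is equivalent to a
constant times $k^{-L(f)-1}$ as $k\to\infty$, where $L(f)$ is the complexity
of~$f$. For this purpose he developed a theory of sub-critical pattern languages.

Genitrini and Mailler~\cite{GM16} let $n$ and $k$ grow together, both in this
model and in a quotient model where the names and signs of the variables are
forgotten. Their proof has three parts: estimates on partial sums of Stirling
numbers, an extension of pattern theory to each model, and a description of the
typical trees computing $f$, first for tautologies and then in general. Later,
Broutin and Mailler~\cite{BM18} found a probabilistic approach, based on local
limits and on trimming the tree. It covers many tree shapes, but its conclusion
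is the order of magnitude $\Theta(k^{-L(f)-1})$, with $n$ sent to infinity first.

\medskip
The purpose of this note is to prove the two theorems of~\cite{GM16} by a much
shorter route. The starting point is that one can obtain an asymptotic equivalent
without knowing what the typical trees look like. We cut the tree down to a
\emph{trunk} whose size has bounded moments. Outside a negligible event, the tree
computes $f$ if and only if its trunk does. For a trunk of given shape, the
probability of computing $f$ is a rational function of $k$ and is
$O(k^{-L(f)-1})$, so its product with $k^{L(f)+1}$ has to converge. The quotient
model needs no separate study of trees, because it is an exact mixture of
instances of the first model.

Several ingredients are borrowed. Our two \emph{levels} encode Kozik's patterns
$N$ and $P$, and our \emph{cost} is a version of his number of restrictions. The
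search for a level without restrictions and the argument of
Lemma~\ref{lem:cost} also come from~\cite{Kozik08,GM16}; erasing a sibling by a
substitution goes back to Subbotovskaya~\cite{Sub61}. Separating the structure of
the tree from its leaf labels is a key idea of~\cite{GM16}, and the local point
of view is that of~\cite{BM18}. The mixture is a signed, finite analogue of
Stam's urn model for set partitions~\cite{Stam83}, which Chern et
al.~\cite{CDKR15} used to transfer limit theorems; for the corresponding action
of the symmetric group, see~\cite{Paguyo22,Feng25}. What we add is the following.
Lemma~\ref{lem:trunk} and the rationality argument replace the description of
typical trees, a single recursion (Lemma~\ref{lem:shape}) replaces singularity
analysis, and Proposition~\ref{prop:mixture} removes the Stirling numbers and
reduces the second theorem to the first.

\medskip
Section~\ref{sec:models} presents the models and Section~\ref{sec:results} the
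results. Section~\ref{sec:mixture} relates the two models, and
Section~\ref{sec:trunk}, which is independent of it, studies the trunk. The
theorems are proved in Section~\ref{sec:proofs}.

\section{The two models}\label{sec:models}

\subsection{Definitions}

An {\bf \ao{} tree}, or simply a tree, is a rooted plane binary tree with a
connective $\land$ or $\lor$ on each internal node and a literal $x_i$ or
$\bar x_i$ on each leaf. Its {\bf size} $|t|$ is the number of leaves. A tree
computes a Boolean function in the usual way. All Boolean functions in this note
depend on finitely many variables.

\begin{definition}
The {\bf complexity} $L(f)$ of a non-constant function $f$ is the least size of
a tree computing it, and $L(\true)=L(\false)=0$. The variables on which $f$
depends are called {\bf essential}, and $E(f)$ is their number. We set
$R(f)=L(f)-E(f)$.
\end{definition}

Erasing the literals of a tree leaves its {\bf tree-structure}. There are
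$I_n=2^{n-1}\Cat_n$ tree-structures of size $n$, where
$\Cat_n=\frac1n\binom{2n-2}{n-1}$. With $I(z)=\sum_{n\geq1} I_nz^n$, we have the
classical identities
\begin{equation}\label{eq:catalan}
I(z)=z+2I(z)^2,\qquad \frac{\Cat_n}{\Cat_{n-1}}=4-\frac6n,\qquad
\sum_{j\geq1}\Cat_j\,4^{-j}=\frac12 .
\end{equation}
In particular, $I_{n-1}/I_n\to1/8$.

\subsection{The generalised model}

In model $\G$, we draw uniformly one of the $I_n(2k)^n$ trees of size $n$ on the
variables $x_1,\dots,x_k$. Equivalently, we draw a uniform tree-structure and
give its leaves independent uniform literals. We write $\PG_{n,k}(f)$ for the
probability that the tree computes~$f$.

\subsection{The quotient model}

A {\bf signed permutation} permutes the variables and negates some of them. Two
trees, or two functions, are {\bf equivalent} when a signed permutation maps one
to the other. The class of $f$ is written $\cf$; the quantities $L$, $E$ and $R$
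are constant on it.

In model $\E$, we draw uniformly an equivalence class of trees of size $n$ using
at most $k$ distinct variables. We write $\PE_{n,k}\cf$ for the probability that
its trees compute functions of $\cf$. Similarly, $\PG_{n,k}\cf$ is the
probability that the tree of model $\G$ computes a function of $\cf$.

\section{Main results and discussion}\label{sec:results}

\begin{theorem}[Model $\G$]\label{thm:G}
For every fixed Boolean function $f$, there is a constant
$\alpha_f\in(0,\infty)$ such that
\[k^{L(f)+1}\,\PG_{n,k}(f)\longrightarrow\alpha_f
\qquad\text{as }\min(n,k)\to\infty .\]
Hence $\PG_{n,k_n}(f)\sim\alpha_f\,k_n^{-L(f)-1}$ for every sequence of integers
$k_n\to\infty$.
\end{theorem}

The case $f=\false$ answers the satisfiability question.

\begin{corollary}
If $k_n\to\infty$, a uniform tree of size $n$ on $k_n$ variables is satisfiable
with probability $1-\Theta(1/k_n)$.
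\end{corollary}

\begin{theorem}[Model $\E$]\label{thm:E}
Fix a Boolean function $f$. Let $b_f$ be the number of functions of $\cf$ whose
essential variables are $x_1,\dots,x_{E(f)}$, and let
$\beta_f=b_f\,\alpha_f/E(f)!>0$. For every sequence of integers $k_n\to\infty$,
\[\PE_{n,k_n}\cf\sim\beta_f\,\kappa_n^{-R(f)-1},
\qquad\text{where }\kappa_n=\min\Big(k_n,\frac n{\ln n}\Big).\]
In particular, for any sequence $M_n\sim n/\ln n$:
\begin{enumerate}[(i)]
\item if $k_n\leq M_n$ for all large $n$, then
$\PE_{n,k_n}\cf\sim\beta_f\,(1/k_n)^{R(f)+1}$;
\item if $k_n\geq M_n$ for all large $n$, then
$\PE_{n,k_n}\cf\sim\beta_f\,(\ln n/n)^{R(f)+1}$.
\end{enumerate}
\end{theorem}

These statements contain Theorems~1 and~2 of~\cite{GM16}. The sequence $(k_n)$
need not be monotone here, and it may cross the threshold infinitely often.

One index differs. In the arXiv version of~\cite{GM16}, case (i) is printed with
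$k_{n+1}$, whereas the reformulation given in Section~4 of that paper, which is
the one used in its proof, amounts to $k_n$. The two readings agree when
$k_{n+1}\sim k_n$. In general $k_n$ is the correct one: if $k_n$ is the largest
power of~$2$ not exceeding $\sqrt n$, then $k_{n+1}/k_n$ takes both values $1$
and $2$ infinitely often, and Theorem~\ref{thm:E} rules out the other reading.

\section{Technical key point: the quotient model is a mixture}\label{sec:mixture}

Let $\theta_j$ be the probability that a uniform signed permutation of $j$
variables fixes none of them, with $\theta_0=1$ (a variable sent to its negation
is not fixed). Each variable is fixed with probability $1/(2j)$, so
$\frac12\leq\theta_j\leq1$. Let $K_{n,k}$ be a random element of
$\{1,\dots,k\}$ such that
\[\Pr(K_{n,k}=m)\ \text{ is proportional to }\ \theta_{k-m}\,u_m,
\qquad\text{where }u_m=\frac{m^n}{2^m\,m!}.\]

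\begin{proposition}\label{prop:mixture}
For all $n,k\geq1$ and all $f$,
\[\PE_{n,k}\cf=\sum_{m=1}^k\Pr(K_{n,k}=m)\;\PG_{n,m}\cf .\]
\end{proposition}

\begin{proof}
The classes drawn in model $\E$ correspond to the orbits of the group of the
$2^kk!$ signed permutations of $x_1,\dots,x_k$, acting on the trees of size $n$
on these variables. By Burnside's lemma, the number of orbits in an invariant set
of trees is the average number of trees of this set fixed by a group element.
The proportion of elements that fix exactly $m$ variables is
\[\binom km\frac{\theta_{k-m}\,2^{k-m}(k-m)!}{2^k\,k!}
=\frac{\theta_{k-m}}{2^m\,m!},\]
and such an element fixes precisely the $I_n(2m)^n$ trees built on these $m$
variables. Hence there are $2^nI_n\sum_{m=1}^k\theta_{k-m}u_m$ orbits in all, of
which $2^nI_n\sum_{m=1}^k\theta_{k-m}u_m\,\PG_{n,m}\cf$ compute functions
of~$\cf$.
\end{proof}

The sequence $(u_m)$ peaks near $n/\ln n$, as observed in~\cite{GM16}. A
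comparison with a geometric series is all we need.

\begin{lemma}\label{lem:K}
Let $k_n\to\infty$ and $0<\varepsilon<\frac12$. For all large $n$,
\[\Pr\big(|K_{n,k_n}-\kappa_n|\geq2\varepsilon\kappa_n\big)
\leq16\cdot2^{-\varepsilon\kappa_n}.\]
\end{lemma}

\begin{proof}
Write $K=K_{n,k_n}$. We have $u_{m+1}/u_m=\phi(m)$, where
$\phi(x)=(1+1/x)^n/(2x+2)$ is decreasing and
$\phi(cn/\ln n)=n^{1/c-1+o(1)}$ for fixed $c>0$. For large $n$, the ratio
$u_{m+1}/u_m$ is therefore at least $2$ when $m\leq(1-\varepsilon)n/\ln n$, and
at most $\frac12$ when $m\geq(1+\varepsilon)n/\ln n$. Moreover
$\Pr(K=m)\leq2u_m/u_{m'}$ for all $m,m'\in\{1,\dots,k_n\}$.

Taking $m'=\lfloor(1-\varepsilon)\kappa_n\rfloor$ gives
$\Pr(K=m'-i)\leq2^{1-i}$ for $i\geq0$. Summing over
$i\geq\varepsilon\kappa_n-1$, we get
$\Pr(K\leq(1-2\varepsilon)\kappa_n)\leq8\cdot2^{-\varepsilon\kappa_n}$.
The event $K\geq(1+2\varepsilon)\kappa_n$ is empty unless $\kappa_n=n/\ln n$ and
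$m'=\lceil(1+\varepsilon)\kappa_n\rceil$ is at most $k_n$. In that case
$\Pr(K=m'+i)\leq2^{1-i}$, and the same sum applies.
\end{proof}

\section{A substitute for pattern theory: the trunk}\label{sec:trunk}

From now on $f$ is fixed, possibly constant. We write $L=L(f)$ and $e=E(f)$, and
assume by symmetry that the essential variables are $x_1,\dots,x_e$.

\begin{definition}
The {\bf cost} $\rho(t)$ of a tree $t$ is its size minus the number of distinct
inessential variables occurring in it. A leaf is {\bf essential} if its variable
is. It is {\bf free} if its variable is inessential and occurs on no other leaf
of the tree.
\end{definition}

An essential leaf contributes $1$ to the cost, and an inessential variable
occurring $c\geq1$ times contributes $c-1$. Hence at most $2\rho(t)$ leaves of
$t$ are not free.

\begin{lemma}\label{lem:cost}
If $t$ computes $f$ and $\rho(t)\leq L$, then $t$ has exactly $L$ leaves, all of
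them essential.
\end{lemma}

\begin{proof}
Give any values to the inessential variables, and simplify $t$ by the rules
$0\land g=0$, $1\land g=g$, $1\lor g=1$, $0\lor g=g$ and their mirror images.
The result still computes $f$, so at least $L$ essential leaves survive. Since
$\rho(t)\leq L$, the tree has exactly $L$ essential leaves, they all survive
whatever values are chosen, and every other leaf is free.

Suppose that there is a free leaf, and take a maximal sub-tree $w$ having only
free leaves. We can give $w$ either value by assigning its variables. As $f$
does not depend on them, $w$ is not the whole tree. By maximality, the sibling
of $w$ contains an essential leaf. Give $w$ the value $0$ if its parent is
labelled $\land$, and $1$ otherwise. The simplification then erases the sibling,
a contradiction.
\end{proof}

\begin{definition}
For $\diamond\in\{\land,\lor\}$, the {\bf $\diamond$-level} $\ell_\diamond(v)$
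of a node $v$ is the number of steps from a $\diamond$-node to its right child
on the path from the root to~$v$. Set $r=2L+3$. A {\bf cut node} is a node that
satisfies $\min(\ell_\land,\ell_\lor)=r$ and has no strict ancestor doing so.

The {\bf trunk} $t^*$ of $t$ is the tree obtained by replacing the sub-tree at
each cut node by a leaf, called a {\bf place-holder}. The place-holders are
labelled by distinct inessential variables that do not occur in $t$. The other
leaves of $t^*$ are called {\bf ordinary}. The {\bf shape} of the trunk is its
tree-structure, with the place-holders marked.
\end{definition}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:trunk}
If $t^*$ computes $f$, then so does $t$. Conversely, if $t$ computes $f$ and
$\rho(t^*)\leq L+1$, then $t^*$ computes~$f$.
\end{lemma}

\begin{proof}
The first claim holds because $t$ is obtained from $t^*$ by substituting trees
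for inessential variables.

For the converse, note that $t$ and $t^*$ have the same nodes of $\land$-level
less than $r$. At most $2L+2<r$ leaves of $t^*$ are not free, so there is
$j\in\{0,\dots,r-1\}$ such that all leaves of $\land$-level $j$, if any, are
free in~$t^*$. Let $a$ be any assignment of all the variables. Change the values
of the variables of these leaves so that their literals become false, and call
$a'$ the new assignment.

Under $a'$, every node of $\land$-level $j$ evaluates to $0$, both in $t$ and in
$t^*$. This follows by induction from the leaves, since the left child of a
$\land$-node and both children of a $\lor$-node have the same $\land$-level as
their parent. Every cut node lies below a node of $\land$-level $j$, so
$t(a')=t^*(a')$. Therefore
\[f(a)=f(a')=t(a')=t^*(a')\leq t^*(a).\]
The first equality holds because only inessential variables were changed. The
inequality holds because the connectives are monotone, and each changed variable
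occurs only once in $t^*$, in a literal that was made false.

Exchanging $\land$ with $\lor$ and $0$ with $1$ gives $f(a)\geq t^*(a)$ in the
same way.
\end{proof}

The shape of $t^*$ depends only on the tree-structure of $t$. Let $S_n$ be this
shape when the tree-structure is uniform of size $n$. Its size $|S_n|$ counts
both kinds of leaves.

\begin{lemma}\label{lem:shape}
\begin{enumerate}[(i)]
\item For every shape $s$, the probability $\Pr(S_n=s)$ has a limit $\pi_s$ as
$n\to\infty$.
\item For every integer $p\geq0$, we have $\sup_n\Ex\,|S_n|^p<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it (i)} Let $s$ be the shape of some trunk, with $d$ ordinary leaves and $h$
place-holders. The levels of a node are determined by the path above it. Hence
the tree-structures giving the shape $s$ are exactly those obtained by plugging
arbitrary tree-structures into the place-holders, and their generating series is
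$z^dI(z)^h$. Using $I^2=(I-z)/2$ repeatedly, write it as $A(z)+B(z)I(z)$ with
polynomials $A$ and $B$. Since $I_{n-1}/I_n\to1/8$, we get
$\Pr(S_n=s)\to B(1/8)$.

{\it (ii)} Let $W_\diamond=\sum_v2^{-\ell_\diamond(v)}$, where $v$ runs over all
nodes of the uniform tree-structure of size $n$. Every node of the trunk has one
of its two levels at most $r$, so $|S_n|\leq2^r(W_\land+W_\lor)$. As $W_\land$
and $W_\lor$ have the same law, it suffices to show that
$\mu_p(n)=\Ex\,W_\land^p$ is bounded in $n$. We use induction on $p$, the case
$p=0$ being trivial.

Let $p\geq1$ and $n\geq2$, and let $J$ be the size of the left sub-tree. We have
\[W_\land=1+W'+\xi W'',\]
where $W'$ and $W''$ are the values of $W_\land$ for the left and right
sub-trees, and $\xi$ is $\frac12$ if the root is labelled $\land$ and $1$
otherwise. Given $J$, the two sub-trees and the root label are independent and
uniform. Expand the $p$-th power. Apart from $(W')^p$ and $(\xi W'')^p$, all
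terms have bounded expectation by the induction hypothesis. Since
$\Ex\,\xi^p\leq\frac34$ and $n-J$ has the same law as $J$, there is a constant
$C$ such that
\[\mu_p(n)\leq C+\tfrac74\,\Ex\,\mu_p(J).\]
By~\eqref{eq:catalan}, for $1\leq j<n$ we have
$\Pr(J=j)=\Cat_j\Cat_{n-j}/\Cat_n\geq\Cat_j4^{-j}$, and the series of these
lower bounds has sum $\frac12$. So there is $j_0$ such that
$\Pr(J>j_0)\leq\frac59$ for all $n$. With
$C'=C+\frac74\max_{j\leq j_0}\mu_p(j)$, we obtain
\[\mu_p(n)\leq C'+\tfrac{35}{36}\max_{j<n}\mu_p(j),\]
and $\mu_p(n)\leq36\,C'$ follows by induction on $n$.
\end{proof}

\section{Behaviour of the two distributions}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:G}}

Let $n>L$ and $k>e$, and let $T$ be the random tree of model $\G$. Below, $s$
runs over the shapes of trunks of trees of size greater than $L$. Given $S_n=s$,
the ordinary leaves of $T^*$ carry independent uniform literals. Thus
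\[q_s(k)=\Pr(T^*\text{ computes }f\mid S_n=s)\]
depends on $s$ and $k$ only.

\medskip\noindent{\bf Reduction to the trunk.}
Read the ordinary leaves from left to right. The cost $\rho(T^*)$ counts those
whose variable is essential or has already been read. For each leaf, given the
previous ones, this has probability at most $(|s|+e)/k$. A union bound over the
sets of $j$ leaves gives
\begin{equation}\label{eq:cost}
\Pr\big(\rho(T^*)\geq j\mid S_n=s\big)\leq(|s|+e)^{2j}\,k^{-j}.
\end{equation}
With Lemma~\ref{lem:shape}~(ii), this shows that
$\Pr(\rho(T^*)\geq L+2)=O(k^{-L-2})$ uniformly in $n$. By
Lemma~\ref{lem:trunk}, we therefore have, uniformly in $n$,
\begin{equation}\label{eq:sum}
k^{L+1}\,\PG_{n,k}(f)=\sum_s\Pr(S_n=s)\;k^{L+1}q_s(k)+O(1/k).
\end{equation}

\noindent{\bf Each term converges.}
A trunk of shape $s$ either has a place-holder, which is an inessential leaf, or
is the whole tree and has more than $L$ leaves. If it computes $f$, its cost is
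thus at least $L+1$ by Lemma~\ref{lem:cost}. So~\eqref{eq:cost} gives
\begin{equation}\label{eq:dom}
k^{L+1}q_s(k)\leq(|s|+e)^{2L+2}.
\end{equation}
Let $d$ be the number of ordinary leaves of $s$. Let $N_m$ be the number of
their labellings that use exactly $m$ prescribed inessential variables and make
the trunk compute $f$. By symmetry, $N_m$ does not depend on which variables are
prescribed, so
\[q_s(k)=(2k)^{-d}\sum_{m=0}^dN_m\binom{k-e}{m}.\]
Hence $k^{L+1}q_s(k)$ is a rational function of $k$. It is bounded
by~\eqref{eq:dom}, so it has a finite limit $c_s$ as $k\to\infty$.

\medskip\noindent{\bf The sum converges.}
By~\eqref{eq:dom} and Lemma~\ref{lem:shape}~(ii), the shapes with $|s|>D$
contribute at most $D^{-1}\,\Ex(|S_n|+e)^{2L+3}=O(1/D)$ to~\eqref{eq:sum},
uniformly in $n$ and $k$. Only finitely many shapes have $|s|\leq D$. Letting
$\min(n,k)\to\infty$ and then $D\to\infty$, we conclude that
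\[k^{L+1}\,\PG_{n,k}(f)\longrightarrow\alpha_f:=\sum_s\pi_s\,c_s<\infty .\]

\noindent{\bf The limit is positive.}
If $f$ is not constant, fix a tree $t_f$ of size $L$ computing it. For every
$i\leq k$ and every tree $t$ of size $n-L-2$, the tree
$t_f\land((x_i\lor\bar x_i)\lor t)$ has size $n$ and computes $f$. For $\true$
use $(x_i\lor\bar x_i)\lor t$ instead, and for $\false$ use
$(x_i\land\bar x_i)\land t$. In all cases, for $n>L+2$,
\[\PG_{n,k}(f)\geq\frac{k\,I_{n-L-2}\,(2k)^{n-L-2}}{I_n\,(2k)^n},\]
whence $\alpha_f\geq16^{-L-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:E}}

For $m\geq e$, the class $\cf$ contains $b_f\binom me$ functions of
$x_1,\dots,x_m$, and they are equally likely in model $\G$. Write $R=L-e$.
Theorem~\ref{thm:G} gives
\[m^{R+1}\,\PG_{n,m}\cf\longrightarrow\beta_f
\qquad\text{as }\min(n,m)\to\infty .\]
Fix $0<\varepsilon<\frac12$. Since $\kappa_n\to\infty$, this convergence is
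uniform, as $n\to\infty$, over the integers $m$ with
$|m-\kappa_n|<2\varepsilon\kappa_n$. By Lemma~\ref{lem:K}, the other values of
$m$ have total weight $o(\kappa_n^{-R-1})$ in Proposition~\ref{prop:mixture}.
The lower and upper limits of $\kappa_n^{R+1}\,\PE_{n,k_n}\cf$ therefore lie
between $\beta_f(1+2\varepsilon)^{-R-1}$ and $\beta_f(1-2\varepsilon)^{-R-1}$.
Letting $\varepsilon\to0$ proves the main claim. Finally, $\kappa_n\sim k_n$ in
case (i) and $\kappa_n\sim n/\ln n$ in case (ii). \qed

\section{Conclusion}

Both theorems of~\cite{GM16} follow from elementary properties of a single
truncation, together with Burnside's lemma. The threshold also acquires an
interpretation. Counting classes instead of trees favours the trees that have
many symmetries, that is, those that leave many variables unused. By
Proposition~\ref{prop:mixture} and Lemma~\ref{lem:K}, the effect is that of
running model $\G$ with about $\min(k_n,n/\ln n)$ variables, so offering more
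than $n/\ln n$ of them changes nothing at first order.

Our argument yields $\alpha_f$ as a convergent series. It does not describe the
typical trees computing $f$, and the two theorems do not require this. For that
description, and for its use in evaluating the constants, we refer
to~\cite{Kozik08,GM16}.

\begin{thebibliography}{10}

\bibitem{BM18}
N.~Broutin and C.~Mailler.
And/or trees: a local limit point of view.
\emph{Random Structures \& Algorithms} 53 (2018). arXiv:1510.06691.

\bibitem{CFGG04}
B.~Chauvin, P.~Flajolet, D.~Gardy and B.~Gittenberger.
And/Or trees revisited.
\emph{Combinatorics, Probability and Computing} 13 (2004), 475--497.

\bibitem{CDKR15}
B.~Chern, P.~Diaconis, D.~M. Kane and R.~C. Rhoades.
Central limit theorems for some set partition statistics.
arXiv:1502.00938 (2015).

\bibitem{Feng25}
I.~Z. Feng.
The dual Burnside process.
arXiv:2510.25202 (2025).

\bibitem{GM16}
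A.~Genitrini and C.~Mailler.
Generalised and quotient models for random and/or trees and application to
satisfiability.
\emph{Algorithmica} 76(4) (2016). arXiv:1507.08448.

\bibitem{Kozik08}
J.~Kozik.
Subcritical pattern languages for and/or trees.
In \emph{Fifth Colloquium on Mathematics and Computer Science},
DMTCS Proceedings AI (2008), 437--448.

\bibitem{LS97}
H.~Lefmann and P.~Savick\'y.
Some typical properties of large And/Or Boolean formulas.
\emph{Random Structures \& Algorithms} 10 (1997), 337--351.

\bibitem{Paguyo22}
J.~E. Paguyo.
Mixing times of a Burnside process Markov chain on set partitions.
arXiv:2207.14269 (2022).

\bibitem{Stam83}
A.~J. Stam.
Generation of a random partition of a finite set by an urn model.
\emph{Journal of Combinatorial Theory, Series A} 35 (1983), 231--240.

\bibitem{Sub61}
B.~A. Subbotovskaya.
Realizations of linear functions by formulas using $\lor$, $\&$, $^-$.
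\emph{Soviet Mathematics Doklady} 2 (1961), 110--112.

\end{thebibliography}

\end{document}
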